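# A short proof of the echo formula for stable linearized neural networks with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear theory of recurrent networks of excitatory and inhibitory neurons, the averaged covariance of two spike trains consists of an echo term and a common input term. For a delayed exponential response and a white autocovariance, Helias, Tetzlaff and Diesmann expressed both terms as series over the modes of a delay equation. Here we give a short proof of their formula under the same hypothesis, that all modes are damped. The proof includes existence and uniqueness of the solution and convergence of the series. It consists of one substitution, one reflection in time, and one inequality on the horizontal lines where the delay factor is real. It needs no Wiener–Hopf theory, no auxiliary stochastic process, and no asymptotic expansion of the poles.

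## 1 Introduction

A spike emitted in a recurrent network changes the later input to the other neurons. Helias, Tetzlaff and Diesmann [1] showed that this echo explains why excitatory and inhibitory pairs have different covariance functions although their input statistics agree. Their central result is the explicit solution of a linear convolution equation for the population averaged covariances. Two features make this equation awkward. It holds for positive time lags only, the negative lags being fixed by a symmetry. In addition, the synaptic delay gives the propagator infinitely many poles.

The first difficulty is treated in [1] by the Wiener–Hopf method, following Hawkes [2]. An unknown auxiliary transform is introduced, terms are sorted by their half planes of analyticity, and Liouville's theorem determines the unknown. The shortest later derivation known to us is that of Grytskyy *et al* [3], who construct a linear rate model with output noise whose covariance obeys the same equation. For Hawkes processes, Bacry, Dayri and Muzy [4] express the covariance through the resolvent of the kernel, and Bacry and Muzy [5] recover the convolution equation from this expression by substitution. Such constructions exhibit one solution. To identify it with the covariance of another system obeying the equation one also needs uniqueness, for which [5] refers back to Hawkes.

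For the second difficulty, [1] and [3] close the Fourier integral at infinity. The closing path has to cross an unbounded chain of poles, so the decay of the integrand at large real frequencies does not justify this step. The classical justification [6] first locates the poles asymptotically and then bounds the characteristic function from below on contours that avoid them.

Here we replace both pieces of theory by elementary observations. Uniqueness holds because a symmetric function that vanishes at positive lags vanishes altogether. The back transform is justified by taking the imaginary part of the characteristic function. Together with a substitution of the kind used in [5], this proves the formula of [1] for all parameters at which the linearized population dynamics is stable.

## 2 Results

We start from the linear equation of [1] for $N$ excitatory and $\gamma N$ inhibitory neurons firing at rate $r$. Each neuron has $K$ excitatory inputs of effective weight $w$ and $\gamma K$ inhibitory inputs of weight $-gw$, and its autocovariance is taken to be $r\delta(t)$. The real $2\times2$ matrix $\mathbf c$ of averaged cross covariances obeys

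$$
\mathbf c(t)=\mathbf M\,(h*\mathbf c)(t)+r\,\mathbf Q\,h(t)\quad\text{for }t>0,\qquad \mathbf c(-t)=\mathbf c(t)^T, \tag{1}
$$

where

$$
\mathbf M=Kw\begin{pmatrix}1&-\gamma g\\1&-\gamma g\end{pmatrix},\qquad
\mathbf Q=\frac{Kw}{N}\begin{pmatrix}1&-g\\1&-g\end{pmatrix},\qquad
h(t)=\frac{\Theta(t-d)}{\tau}\,e^{-(t-d)/\tau}. \tag{2}
$$

Here $d>0$ is the delay, $\tau>0$ is the effective time constant, and $\Theta$ is the Heaviside function. We look for solutions with entries in $L^1(\mathbb R)+L^2(\mathbb R)$, which covers both integrable and square integrable covariances. Functions that agree almost everywhere are identified.

With the population feedback $L=Kw(1-\gamma g)$, the modes of the network are the zeros of

$$
\chi(z)=1+z\tau-Le^{-zd}. \tag{3}
$$

Setting $\zeta=zd+d/\tau$ turns $\chi(z)=0$ into $\zeta e^\zeta=L(d/\tau)e^{d/\tau}$. The zeros are therefore

$$
z_k=-\frac1\tau+\frac1d\,W_k\!\Big(L\,\frac d\tau\,e^{d/\tau}\Big),\qquad k\in\mathbb Z. \tag{4}
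$$

We use only the standard labelling of the Lambert function [7]: for $x\neq0$ the values $W_k(x)$, $k\in\mathbb Z$, list the solutions of $\zeta e^\zeta=x$ with multiplicity, and $|\Im W_k(x)|\ge2\pi(|k|-1)$. For $L=0$ only $z_0=-1/\tau$ is present. In [1] the same zeros are numbered by $\mathbb N_0$. At a zero,

$$
\chi'(z_k)=(1+z_k\tau)d+\tau. \tag{5}
$$

All zeros are thus simple unless $L=L_*:=-(\tau/d)e^{-1-d/\tau}$, in which case $z_0=z_{-1}=-1/\tau-1/d$ is double.

The central result of [1] can now be stated precisely.

**Theorem.** *Suppose that all zeros of $\chi$ have negative real part. Then (1) has exactly one solution in $L^1+L^2$. It is integrable, and for $t>0$*

$$
\mathbf c(t)=r\,\frac{Kw}{N}\begin{pmatrix}1&-g\\1&-g\end{pmatrix}u(t)
+r\,\frac{(Kw)^2}{N}(1+g^2\gamma)\begin{pmatrix}1&1\\1&1\end{pmatrix}v(t), \tag{6}
$$

*where $u(t)=0$ for $t<d$ and*

$$
u(t)=\sum_k\frac{e^{z_k(t-d)}}{(1+z_k\tau)d+\tau}\qquad\text{for }t>d, \tag{7}
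$$

$$
v(t)=\sum_k\frac{1}{(1+z_k\tau)d+\tau}\;\frac{e^{z_k|t|}}{(1-z_k\tau)-Le^{z_kd}}\qquad\text{for all }t. \tag{8}
$$

*Both series converge absolutely. If $L=L_*$, the two singular terms $k=0,-1$ are together replaced by the residue at the double zero of $e^{z(t-d)}/\chi(z)$ in (7), and of $e^{z|t|}/(\chi(z)\chi(-z))$ in (8).*

The proof has three steps, carried out in Appendices A and B. We denote Fourier transforms by capital letters, $F(\omega)=\int f(t)e^{-i\omega t}\,dt$, so that $H(\omega)=e^{-i\omega d}/(1+i\omega\tau)$. By hypothesis, $1-LH=\chi(i\omega)/(1+i\omega\tau)$ has no real zero. We *define* $u$ and $v$ by their transforms

$$
U=\frac{H}{1-LH}=\frac{e^{-i\omega d}}{\chi(i\omega)},\qquad V=|U|^2=\frac1{\chi(i\omega)\chi(-i\omega)}. \tag{9}
$$

The function $U$ is continuous, is $O(1/|\omega|)$ at infinity, and satisfies $U(-\omega)=\overline{U(\omega)}$. Hence $u$ and $v$ are real and square integrable, and $v$ is even and continuous.

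The first step is to insert the cross spectrum

$$
\mathbf C=r\big(U\,\mathbf Q+\overline U\,\mathbf Q^T+|U|^2\,\mathbf M\mathbf Q^T\big) \tag{10}
$$

into (1). Everything cancels except $r\mathbf Q^Tu(-t)$, so (10) is a solution as soon as $u$ vanishes at negative times.

The second step applies the filter $\delta\mathbf 1-\mathbf Mh$ to the difference of two solutions from the left, and its time reversed transpose from the right. The result is symmetric and vanishes at positive lags. It is therefore zero, which gives uniqueness.

The third step evaluates $u$ and $v$. On the lines $\Im z=\pm Y$ with $Y=n\pi/d$, $n=1,2,\dots$, the factor $e^{-zd}$ is real. The feedback term then drops out of the imaginary part of (3), and

$$
|\chi(z)|\ \ge\ |\Im\chi(z)|\ =\ \tau Y\qquad\text{for }\Im z=\pm Y. \tag{11}
$$

This bound holds along the whole of each line and for every real $L$. Closing the Fourier integral along these lines to the right shows that $u$ vanishes before $t=d$. Closing it to the left gives (7) and (8).

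Two further results of [1] are not needed for the theorem, but also have short proofs. Appendix C obtains the cross spectrum for general kernels and autocovariances from the reflection used in the second step. Appendix D shows that the hypothesis of the theorem holds precisely when

$$
-1\le L<1,\qquad\text{or}\qquad L<-1\ \text{ and }\ d<d_{\rm crit}=\tau\,\frac{\pi-\arctan\sqrt{L^2-1}}{\sqrt{L^2-1}}. \tag{12}
$$

## 3 Discussion

Formulas (6)–(8) are due to Helias, Tetzlaff and Diesmann [1], and the criterion (12) is a form of Hayes' theorem [8]. The contribution of the present work is the proof. Compared with [1, 2], it dispenses with splitting transforms by half planes, analytic continuation, Liouville's theorem, and solving for an auxiliary matrix. Compared with [3–5], it constructs no random process and does not import uniqueness. Compared with [6], it replaces the construction of contours between the poles by the single line (11). The analytic tools that remain are the basic properties of the Fourier transform and the residue theorem on a rectangle.

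The ingredients have precedents. The substitution is the rank one, frequency domain version of the calculation in [5, section II]. Filtering a signal to avoid Wiener–Hopf analysis is the idea of Bode and Shannon [9] in prediction theory, and our reflection argument is a time domain counterpart of Hawkes' use of Liouville's theorem. A related uniqueness problem arises for the Lyapunov matrices of delay systems [10]. Horizontal strips of height $\pi/d$ are the usual means of separating the zeros of (3) [11, chapter XI]. Here their boundaries serve as the integration path.

Our statements concern the linear equation (1). Its derivation from integrate-and-fire dynamics in [1] involves linearization, population averaging, and approximations of the response kernel and the autocovariance. These steps are supported there by simulation, and we make no claim about their accuracy. Within the linear theory the coupling need not be small. The propagator is never expanded in powers of $L$, so the stable part of the strongly inhibited regime $L<-1$ is covered by the same argument.

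## Appendix A. Cross spectral matrix by substitution and reflection

For a real scalar or matrix function we write $\mathbf f^\dagger(t)=\mathbf f(-t)^T$. Its transform is the conjugate transpose $\mathbf F^*$, and $(\mathbf f_1*\mathbf f_2)^\dagger=\mathbf f_2^\dagger*\mathbf f_1^\dagger$. The symmetry in (1) reads $\mathbf c^\dagger=\mathbf c$. Convolution with the integrable function $h$ preserves $L^1+L^2$, and the Fourier transform is injective on this space.

*Existence.* From (2),

$$
\mathbf R:=\mathbf M\mathbf Q^T=\frac{(Kw)^2}{N}(1+g^2\gamma)\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

All columns of $\mathbf Q$ and $\mathbf R$ are multiples of $(1,1)^T$, an eigenvector of $\mathbf M$ with eigenvalue $L$. Thus $\mathbf M\mathbf Q=L\mathbf Q$ and $\mathbf M\mathbf R=L\mathbf R$. The function with transform (10) is

$$
\mathbf c=r\,(\mathbf Qu+\mathbf Q^Tu^\dagger+\mathbf Rv).
$$

It is square integrable and satisfies $\mathbf c^\dagger=\mathbf c$. Since $(1-LH)U=H$,

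$$
(\mathbf 1-H\mathbf M)\,\mathbf C
=r\big(H\mathbf Q+\overline U\mathbf Q^T-H\overline U\mathbf R+H\overline U\mathbf R\big)
=r\big(H\mathbf Q+\overline U\mathbf Q^T\big). \tag{A.1}
$$

In the time domain this is $\mathbf c-\mathbf Mh*\mathbf c=r\mathbf Qh+r\mathbf Q^Tu^\dagger$. Appendix B shows, independently of the present appendix, that $u(t)=0$ for $t<d$. Hence $u^\dagger$ vanishes for $t>0$, so $\mathbf c$ solves (1) and has the form (6).

*Uniqueness.* Let $\mathbf x=\mathbf x^\dagger$ be the difference of two solutions, and put $\mathbf f=\delta\mathbf 1-\mathbf Mh$. By (1), $\mathbf b=\mathbf f*\mathbf x$ vanishes for $t>0$. So does

$$
(\mathbf b*\mathbf f^\dagger)(t)=\mathbf b(t)-\int_0^\infty\mathbf b(t+s)\,h(s)\,ds\;\mathbf M^T. \tag{A.2}
$$

But $\mathbf b*\mathbf f^\dagger=\mathbf f*\mathbf x*\mathbf f^\dagger$ is invariant under $\dagger$, so it vanishes for $t<0$ as well. Taking transforms,

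$$
(\mathbf 1-H\mathbf M)\,\mathbf X\,(\mathbf 1-H\mathbf M)^*=0.
$$

As $\det(\mathbf 1-H\mathbf M)=1-LH\neq0$, we conclude that $\mathbf x=0$.

## Appendix B. Back transform along horizontal lines

Put $G_1(z)=1/\chi(z)$ and $G_2(z)=1/(\chi(z)\chi(-z))$. For $Y=n\pi/d$ and $m=1,2$, consider

$$
I_m(s)=\frac1{2\pi i}\int_{-iY}^{iY}G_m(z)\,e^{zs}\,dz.
$$

By (9), $I_1(t-d)$ and $I_2(t)$ are the truncated inverse Fourier integrals of $U$ and $V$. As $n\to\infty$, the first tends to $u$ in $L^2$, and hence almost everywhere along a subsequence. The second tends to $v(t)$ for every $t$, because $V$ is integrable.

For $s>0$ we complete the segment to the boundary of the rectangle $-\rho\le\Re z\le0$, $|\Im z|\le Y$, and let $\rho\to\infty$ at fixed $Y$. In the strip $|\Im z|\le Y$ we have $|\chi(z)|\to\infty$ uniformly as $\Re z\to\pm\infty$: the exponential dominates on the left if $L\ne0$, and the linear term dominates otherwise. The contribution of the far side therefore tends to zero. On the horizontal sides, (11) applies to both $z$ and $-z$. Together these sides contribute at most

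$$
\frac{2}{2\pi}\,(\tau Y)^{-m}\int_{-\infty}^0e^{\sigma s}\,d\sigma=\frac1{\pi s\,(\tau Y)^m}.
$$

By hypothesis, all zeros of $\chi(z)$ lie to the left of the imaginary axis and all zeros of $\chi(-z)$ lie to its right. The residue theorem gives

$$
\Big|\,I_m(s)-\sum_{|\Im z_k|<Y}\operatorname*{Res}_{z=z_k}\,G_m(z)e^{zs}\Big|\le\frac1{\pi s\,(\tau Y)^m}\qquad(s>0), \tag{B.1}
$$

where the sum runs over distinct zeros.

For $s<0$ and $m=1$ we use the mirror image rectangle on the right. It contains no pole, so the same estimate gives $|I_1(s)|\le1/(\pi|s|\tau Y)$. Letting $n\to\infty$ shows that $u(t)=0$ for $t<d$.

At a simple zero, the residues in (B.1) are $e^{z_ks}/\chi'(z_k)$ for $m=1$ and $e^{z_ks}/(\chi'(z_k)\chi(-z_k))$ for $m=2$. By (5), these are the terms of (7) with $s=t-d$ and of (8) with $s=t$. At a double zero, (B.1) supplies the residue named in the theorem.

It remains to check absolute convergence, which is trivial for $L=0$. For $L\neq0$, (4) and (3) give

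$$
|z_k|\ge\frac{2\pi(|k|-1)}{d},\qquad |e^{z_kd}|=\frac{|L|}{|1+z_k\tau|}. \tag{B.2}
$$

The $k$th term of (7) is therefore $O(|k|^{-t/d})$, which is summable for $t>d$. The $k$th term of (8) is $O(k^{-2})$ uniformly in $t$. Letting $n\to\infty$ in (B.1) now proves (7), and proves (8) for $t>0$. Both sides of (8) are even and continuous, so it holds for all $t$.

Finally, the numbers $\Re z_k$ have a negative maximum, since by (B.2) they tend to $-\infty$ when there are infinitely many. The absolutely convergent series thus decay exponentially in $t$. Being also square integrable, $u$, $v$ and $\mathbf c$ are integrable. This completes the proof of the theorem. ∎

## Appendix C. General kernels and autocovariances

Let $h$ be any real integrable kernel vanishing for $t<0$, and let $a$ be $r\delta$ plus a real, even, integrable function. Let $\mathbf M$ and $\mathbf Q$ be real square matrices of any common size with $\mathbf Q\mathbf M^T$ symmetric. This includes (2) and the case $\mathbf Q=\mathbf M$. Suppose that $\mathbf c=\mathbf c^\dagger$, with entries in $L^1+L^2$, satisfies

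$$
\mathbf c=\mathbf Mh*\mathbf c+\mathbf Q\,h*a\qquad\text{for }t>0.
$$

Then $\mathbf b=\mathbf f*\mathbf c-\mathbf Q\,h*a$ vanishes for $t>0$, and by (A.2) so does $\mathbf b*\mathbf f^\dagger$. In other words,

$$
\mathbf f*\mathbf c*\mathbf f^\dagger+\mathbf Q\mathbf M^T\,h*a*h^\dagger=\mathbf Q\,h*a\qquad\text{for }t>0.
$$

The left side is invariant under $\dagger$. On the whole axis it therefore equals $\mathbf Qd_++\mathbf Q^Td_+^\dagger$, where $d_+=\Theta\cdot(h*a)$. Taking transforms,

$$
(\mathbf 1-H\mathbf M)\,\mathbf C\,(\mathbf 1-H\mathbf M)^*=D_+\mathbf Q+\overline{D_+}\,\mathbf Q^T-A|H|^2\,\mathbf Q\mathbf M^T. \tag{C.1}
$$

Wherever the propagator $(\mathbf 1-H\mathbf M)^{-1}$ exists, this is the general cross spectrum of [1, appendix B].

Now take the matrices in (2) and $a=r\delta$, so that $D_+=rH$, and suppose that $1-LH$ has no real zero. The algebra in (A.1) does not depend on the shape of $h$. Multiplying it from the right by $\mathbf 1-\overline H\mathbf M^T$ shows that (10), with $U=H/(1-LH)$, satisfies (C.1). Every solution for such a kernel therefore has the cross spectrum (10).

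## Appendix D. Stability of the modes

The zeros of $\chi$ are symmetric about the real axis. The hypothesis of the theorem thus fails exactly when

$$
(1+z\tau)\,e^{zd}=L \tag{D.1}
$$

has a solution $z=\sigma+i\omega$ with $\sigma,\omega\ge0$. In this quadrant the left side has modulus greater than $1$, except at $z=0$, where its value is $1$. There is consequently no solution for $-1\le L<1$. For $L\ge1$ there is a real solution, because the left side increases from $1$ to $\infty$ along $z\ge0$.

Let $L<-1$ and $\Omega=\sqrt{L^2-1}/\tau$. The moduli in (D.1) agree on the arc

$$
\omega\tau=\sqrt{L^2e^{-2\sigma d}-(1+\sigma\tau)^2},
$$

along which $\omega$ falls from $\Omega$ to $0$ as $\sigma$ increases from $0$. On this arc the phase of the left side of (D.1),

$$
\omega d+\arctan\frac{\omega\tau}{1+\sigma\tau},
$$

decreases continuously from $\Omega d+\arctan\Omega\tau$ to $0$. It meets an odd multiple of $\pi$ if and only if $\Omega d+\arctan\Omega\tau\ge\pi$, that is, $d\ge d_{\rm crit}$. This proves (12). At $d=d_{\rm crit}$ the undamped zeros are $\pm i\Omega$, which gives the onset frequency found in [1].
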